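# Constraints Implied by Linear Causal Theories with Pairwise Independent Exogenous Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. The Problem

What a linear causal theory says about measured variables depends on how independent its exogenous variables are assumed to be. If they are merely uncorrelated, the theory restricts only the covariance matrix. Spirtes [14] showed how to read vanishing partial correlations and tetrad differences from its graph, and Sullivant, Talaska and Draisma [15] extended this to all vanishing minors. If they are jointly independent and non-normal, the theory says much more. It restricts cumulants of every order [12], and it can reveal causal directions that covariances conceal [3, 7, 13, 16].

Spirtes's report makes neither assumption. Its Section 1.2 requires the exogenous variables to be *pairwise* independent, and its appendix takes care to distinguish this from joint independence. (The formal definition there also makes the error variables jointly independent among themselves. Theorem C below covers that version.) Yet its theorems on tetrads and partial correlations need only zero correlations. This leaves a question. **What does pairwise independence imply about the measured variables beyond their covariance matrix?**

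I will answer the question for equality constraints, for every acyclic graph and any number of latent variables. The constraints are stated for given linear coefficients, which in the first two results must satisfy an explicit generic condition.

1. There are just two kinds of additional constraint. One concerns the residuals of variables that have no latent parent. The other concerns variables that share a single latent parent, and consists of tetrad equations and three-term equations among characteristic functions. Together with the covariance structure, these imply every polynomial constraint on moments.

2. A local condition on the graph determines when every distribution with the right mean and covariance, and with density ratio to the normal close enough to 1, is generated exactly by the theory with prescribed near-normal marginals for its exogenous variables.

3. There are corresponding results for $k$-wise independence, for every $k\ge2$.

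The closest work I know weakens independence in component analysis [10, 11] and in causal discovery [9]. It establishes identifiability under conditions such as mean independence, in models with as many exogenous variables as measured ones. Ben-Moshe [1] gives conditions for identifying the distributions of dependent factors. I know of no earlier complete list of constraints under pairwise or $k$-wise independence with latent variables.

Completeness is meant here as in Evans's theorem for discrete networks [4], that is, up to inequality constraints. I do not describe the inequalities, and I do not eliminate the coefficients from the equations.

### 1.2. LCTs and Graphs

Let $G$ be a directed acyclic graph whose vertex set $V$ consists of $n\ge1$ **measured** vertices and a set $L$ of **latent** vertices. A linear causal theory (LCT) on $G$ has the equations

$$x_v=\sum_{u\in \mathrm{pa}(v)}a_{vu}x_u+e_v ,$$

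with non-zero coefficients $a_{vu}$. The **exogenous variable** $e_v$ is the error of $x_v$ if $v$ has parents, and is $x_v$ itself otherwise. Each $e_v$ has mean zero and finite positive variance.

Solving the equations writes the vector of measured variables as

$$X=\sum_{v\in V}d_ve_v ,$$

where $d_v\in\mathbb R^n$ lists the total effects of $v$. I will say that the $e_v$ **generate** the distribution of $X$.

The **latent family** $F(v)$ is the set of latent vertices among $v$ and its parents. Define $c_v\in\mathbb R^L$ to have entry $1$ at $v$ if $v$ is latent, entry $-a_{vu}$ at each latent parent $u$, and zeros elsewhere. Its support is $F(v)$. The coefficients are **regular** if no two of the $c_v$ with at least two non-zero entries are proportional. Almost all coefficients are regular.

A vertex $v$ is **exposed** if $F(v)$ is empty, that is, if it is measured and has no latent parent. Its **residual**

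$$s_v=x_v-\sum_{w\in\mathrm{pa}(v)}a_{vw}x_w$$

is a function of $X$.

The **cluster** of a latent vertex $u$ is the set of $v$ with $F(v)=\{u\}$. It contains the measured vertices whose only latent parent is $u$, and it contains $u$ itself if $u$ has no latent parent. Each member has a **reading**, which is also a function of $X$:

$$r_v=\frac1{a_{vu}}\Big(x_v-\sum_{w\in\mathrm{pa}(v)\setminus L}a_{vw}x_w\Big)\quad(v\ne u),\qquad r_u=\sum_{w\in\mathrm{pa}(u)}a_{uw}x_w .$$

For two members $v,w$ of a cluster, $\varphi_{vw}$ is the characteristic function of $r_v-r_w$.

### 1.3. Tetrad Equations for Characteristic Functions

Consider the following conditions on a random vector $X$ with mean zero.

**(C1)** $\mathrm{Cov}(X)=\sum_v\omega_vd_vd_v^{\top}$ for some positive numbers $\omega_v$.

**(C2)** The residuals of any two exposed vertices are independent, and $\mathbb E[X\mid s_v]=d_vs_v$ for each exposed $v$.

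**(C3)** For distinct members $v,w,y,z$ of a cluster, and all real $t$,

$$\varphi_{vw}(t)\varphi_{yz}(t)-\varphi_{vz}(t)\varphi_{yw}(t)=0 .$$

For distinct members $v,w,y$, the product $\varphi_{vw}(t)\varphi_{wy}(t)\varphi_{yv}(t)$ is real.

For example, suppose $x_1,x_2,x_3$ are indicators of one latent variable, with loadings 1. There is no ordinary tetrad constraint. But the cluster has four members, with readings $0,x_1,x_2,x_3$. So (C3) says that the sum of independent copies of $x_1$ and $x_2-x_3$ is distributed as the sum of independent copies of $x_2$ and $x_1-x_3$. The factorization behind this is familiar from deconvolution with repeated measurements [6]. The point of the next theorem is that nothing has been left off the list.

For given coefficients, a **moment constraint** is a polynomial equation in the moments of $X$, up to some order $p$, that holds whenever $X$ is generated by pairwise independent exogenous variables with finite $p$th moments.

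**Theorem A:** Let the coefficients be regular.

a. Every distribution generated by pairwise independent exogenous variables satisfies (C1)–(C3).

b. Suppose $X$ has mean zero, has moments of all orders, and satisfies (C1)–(C3). Let $p\ge2$. There is a vector $X'$, independent of $X$ and generated by jointly independent exogenous variables, such that for all large $\sigma$ the distribution of $X+\sigma X'$ is generated by pairwise independent exogenous variables with finite $p$th moments.

c. Every $X$ as in (b) itself satisfies every moment constraint.

(Theorem 2.4.1 in text.)

The added noise in (b) cannot be dropped. A difference of two readings is a sum of two independent non-constant variables, so it takes at least three values. Conditions (C1)–(C3) need not enforce this.

It follows that, for $n\ge2$ and regular coefficients, the moment constraints go beyond (C1) exactly when some vertex is exposed or some cluster has at least three members (Corollary 2.4.2).

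### 1.4. When Only the Covariance Matrix Is Constrained

Say that one distribution is **$\delta$-close** to another if its density with respect to the other lies in $[1-\delta,1+\delta]$. The next theorem adds no noise.

**Theorem B:** Fix regular coefficients and positive variances $\omega_v$, and let $\Sigma=\sum_v\omega_vd_vd_v^\top$. The following are equivalent.

a. No vertex is exposed, and no cluster has more than one member.

b. There is a $\delta>0$ with the following property. Let $Q$ be $\delta$-close to $N(0,\Sigma)$, with mean zero and covariance $\Sigma$. For each $v$, let $\mu_v$ be $\delta$-close to $N(0,\omega_v)$, with mean zero and variance $\omega_v$. Then $Q$ is generated by pairwise independent exogenous variables with marginals $\mu_v$.

(Theorem 2.5.2 in text, with Lemma 2.1.3.)

Thus a one-factor model with at least two indicators constrains moments of arbitrarily high order. A two-factor model with generic loadings on both factors constrains, near the normal distribution, only the covariance matrix, however many indicators it has. Section 2.6 draws consequences for the discovery of causal structure.

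### 1.5. Other Degrees of Independence

Let $k\ge2$ and $J\subseteq V$. The exogenous variables are **$(k,J)$-independent** if every $k$ or fewer of them are jointly independent, and those indexed by $J$ are jointly independent. Pairwise independence is the case $(2,\emptyset)$. Definition 2.1.5 of [14] is the case in which $k=2$ and $J$ is the set of vertices with parents.

Put $\ell_v(\xi)=\xi\cdot d_v$, and for $T\subseteq V$ put

$$W_T=\{\xi\in\mathbb R^n:\ \ell_v(\xi)=0\text{ for all }v\notin T\}.$$

These are the linear combinations of measured variables that involve only exogenous variables in $T$.

Let $X$ have mean zero and moments of all orders, and let $\psi$ be the logarithm of its characteristic function near $0$. Call $X$ **$(k,J)$-admissible** if there are smooth functions $\psi_v$ near $0\in\mathbb R$, with $\psi_v(-t)=\overline{\psi_v(t)}$ and $\psi_v(0)=\psi_v'(0)=0$, such that

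$$\Delta(\xi)=\psi(\xi)-\sum_v\psi_v(\ell_v(\xi))$$

has two properties near $0$:

1. For each $T$ with $|T|\le k$, all partial derivatives of $\Delta$ of order at most $k-|T|$ vanish on $W_T$.
2. $\Delta$ vanishes on $W_J$.

**Theorem C:** For arbitrary coefficients, every vector generated by $(k,J)$-independent exogenous variables with moments of all orders is $(k,J)$-admissible. Conversely, every $(k,J)$-admissible vector satisfies the conclusions of Theorem A(b) and A(c), with $(k,J)$-independence in place of pairwise independence. (Theorem 2.3.2 and Corollary 2.3.3 in text.)

## 2. Appendix

Section 2.1 finds the combinations of measured variables that involve few exogenous variables. Sections 2.2–2.4 prove Theorems C and A. Section 2.5 proves Theorem B, and Section 2.6 gives applications.

### 2.1. Combinations That Involve Few Exogenous Variables

Write $\ell=(\ell_v)_{v\in V}:\mathbb R^n\to\mathbb R^V$, and let $U$ be its image. For $T\subseteq V$, let $\mathbb R^T$ be the coordinate subspace of vectors supported in $T$.

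The structural equations are an invertible linear change of variables between $(x_v)$ and $(e_v)$, and $\xi\cdot X=\sum_v\ell_v(\xi)e_v$. Hence $\ell$ is injective, and $\ell(W_T)=U\cap\mathbb R^T$.

**Lemma 2.1.1:** $U=\{t:\sum_vt_vc_v=0\}$. In particular, $W_T\neq0$ iff the vectors $c_v$, $v\in T$, are linearly dependent.

**Proof.** Substitute $e_v=x_v-\sum_ua_{vu}x_u$ in $\sum_vt_ve_v$. The coefficient of a latent variable $x_u$ is $\sum_vt_vc_v(u)$. The sum is a combination of measured variables iff all these coefficients vanish. ∴

This is a form of the duality of Ingleton and Piff [8]; compare the edge ranks of [3].

**Lemma 2.1.2:** If $|\bigcup_{v\in S}F(v)|<|S|$ for some $S\subseteq T$, then $W_T\ne0$. Otherwise $W_T=0$ for almost all coefficients. Almost all coefficients are regular.

**Proof.** In the first case the vectors $c_v$, $v\in S$, are dependent. In the second, Hall's theorem gives distinct vertices $u(v)\in F(v)$ for $v\in T$. Expand the minor of the matrix $(c_v)_{v\in T}$ on these rows. Each non-zero term is, up to sign, a product of edge coefficients. The product determines the bijection it came from, since a column that contributes no edge coefficient is matched with its own row. So no terms cancel, and the minor is a non-zero polynomial.

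The last assertion follows by applying this to pairs of vertices whose latent families have at least two members. ∴

For $v$ in the cluster of $u$, put $\eta_v=-e_v/c_v(u)$. The structural equations give $r_v=x_u+\eta_v$, including when $v=u$. Hence

$$r_v-r_w=\eta_v-\eta_w. \tag{1}$$

For exposed $v$ they give $s_v=e_v$.

**Lemma 2.1.3:** Let the coefficients be regular.

a. If $v$ is exposed, $W_{\{v\}}$ is spanned by the coefficient vector of $s_v$. Otherwise it is zero.

b. If $v\ne w$ lie in a common cluster, $W_{\{v,w\}}$ is spanned by the coefficient vector of $r_v-r_w$. Otherwise it equals $W_{\{v\}}+W_{\{w\}}$.

**Proof.** Apply Lemma 2.1.1. The vector $c_v$ is zero iff $v$ is exposed. Two non-zero vectors $c_v,c_w$ are dependent iff they are proportional. By regularity this happens iff both have the same one-element support. ∴

### 2.2. A Division Lemma

Functions in this section are smooth, complex valued, and defined near $0$ in a finite-dimensional real vector space $W$. Neighborhoods of $0$ may be shrunk. A function **vanishes to order $j$ along** a subspace if all its partial derivatives of order less than $j$, in all directions of $W$, vanish on that subspace.

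For polynomials, and without the set $J$, the next lemma belongs to the theory of ideals generated by products of linear forms; see Burity, Tohăneanu and Xie [2]. The method of deleting one form and restricting to its kernel comes from that theory. I need a smooth version, and give its proof in full.

**Lemma 2.2.1:** Let $(\ell_v)_{v\in V}$ be any finite family of linear forms on $W$, and let $W_T=\bigcap_{v\notin T}\ker\ell_v$. Let $m\ge1$ and $J\subseteq V$. Suppose that $\Delta$ vanishes to order $m-|T|$ along $W_T$ whenever $|T|<m$, and that $\Delta$ vanishes on $W_J$. Then there are smooth functions $g_S$ such that

$$\Delta=\sum_{|S|=m,\ S\not\subseteq J}g_S\prod_{v\in S}\ell_v. \tag{2}$$

**Proof.** Observe first that any function of the form (2) satisfies the hypotheses. Each product has at least $m-|T|$ factors that vanish on $W_T$, and at least one that vanishes on $W_J$. Observe also that for $J=\emptyset$ the second hypothesis follows from the first.

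The proof is by induction on $|V|$, for all $W$, $m$ and $J$ at once.

*Base Case.* If $J=V$, as happens when $V$ is empty, then $W_J=W$ and $\Delta=0$.

*Induction Case.* Choose $z\in V\setminus J$. Let $V'=V\setminus\{z\}$ and $W'=\ker\ell_z$. Restrict the forms indexed by $V'$ to $W'$. For $T\subseteq V'$, the subspace that this restricted family assigns to $T$ is again $W_T$. By induction, the restriction of $\Delta$ to $W'$ has the form (2).

Extend its coefficient functions to $W$ by a linear projection, and subtract the resulting sum from $\Delta$. By the first observation the hypotheses are preserved. We may therefore assume that $\Delta$ vanishes on $W'$.

If $\ell_z=0$ the proof is finished. Otherwise $\Delta=\ell_zh$ with $h$ smooth, by Taylor's formula. If $m=1$ this is of the form (2).

Let $m\ge2$. I will show that $h$ satisfies the hypotheses for the family indexed by $V'$ on the space $W$, with $m-1$ in place of $m$ and $\emptyset$ in place of $J$. Let $T\subseteq V'$ with $|T|<m-1$. The subspace that this family assigns to $T$ is $Z=W_{T\cup\{z\}}$. There are two cases.

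1. $\ell_z$ is not identically zero on $Z$. By hypothesis $\Delta$ vanishes to order $m-1-|T|$ along $Z$. So does $h=\Delta/\ell_z$ at the points of $Z$ where $\ell_z\neq0$. These points are dense in $Z$, and continuity gives the rest.

2. $\ell_z$ vanishes on $Z$. Then $Z=W_T$, so $\Delta$ vanishes to order $m-|T|$ along $Z$. At each point of $Z$, multiplication by $\ell_z$ raises the lowest degree in a Taylor series by exactly one. So $h$ vanishes to order $m-1-|T|$ along $Z$.

By induction, $h$ is a combination of products of $m-1$ forms with distinct indices in $V'$. Multiplying by $\ell_z$ gives (2), since $z\notin J$. ∴

**Corollary 2.2.2:** If $W_T=0$ whenever $|T|\le k$, then the products $\prod_{v\in S}\ell_v$ with $|S|=k+1$ span the homogeneous polynomials of degree $k+1$ on $W$.

**Proof.** Apply the lemma to such a polynomial, with $m=k+1$ and $J=\emptyset$. Compare Taylor terms of degree $k+1$ in (2). ∴

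### 2.3. The Constraints Implied by $(k,J)$-Independence

Lemma 2.2.1 will produce a *signed* density for the exogenous variables. The noise in the next lemma will make it positive.

**Lemma 2.3.1:** Let $p\ge2$. There is an even probability density $f$ on $\mathbb R$, with finite $p$th moment and compactly supported characteristic function, that has the following property. Put $\kappa_\sigma(y)=\prod_{v\in V}\sigma^{-1}f(y_v/\sigma)$. For every real Schwartz function $\nu$ on $\mathbb R^V$ with integral 1, the ratio $(\nu*\kappa_\sigma)/\kappa_\sigma$ tends uniformly to 1 as $\sigma\to\infty$.

**Proof.** Let $f_0$ be the density proportional to $(1+s^2)^{-p}$. Let $f_1$ be an even Schwartz probability density with compactly supported characteristic function. For example, normalize the square of the Fourier transform of a real even bump function. Put $f=f_0*f_1$.

The inequalities

$$|f_0'(s)|\le p\,f_0(s),\qquad f_0(s-t)\le 2^p(1+t^2)^pf_0(s)$$

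pass to $f$ by convolution. With the mean value theorem they give constants $C,M$ such that, for $\sigma\ge1$ and all $y,z$,

$$\left|\frac{\kappa_\sigma(y-z)}{\kappa_\sigma(y)}-1\right|\le \frac C\sigma\,|z|(1+|z|)^M .$$

Integrate this against $|\nu(z)|\,dz$. ∴

**Theorem 2.3.2:** Let the coefficients be arbitrary.

a. If $X$ is generated by $(k,J)$-independent exogenous variables with moments of all orders, it is $(k,J)$-admissible.

b. Let $X$ be $(k,J)$-admissible and $p\ge2$. Let $X'=\sum_vd_ve'_v$, where the $e'_v$ are jointly independent, are independent of $X$, and have the density $f$ of Lemma 2.3.1. For all large $\sigma$, the distribution of $X+\sigma X'$ is generated by $(k,J)$-independent exogenous variables with finite $p$th moments.

**Proof.** a. Let $\Psi$ be the logarithm of the joint characteristic function of the $e_v$ near $0$, and let $\psi_v$ be that of $e_v$ alone. The function $D(t)=\Psi(t)-\sum_v\psi_v(t_v)$ vanishes on $\mathbb R^J$, and on every $\mathbb R^S$ with $|S|\le k$.

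A coordinate derivative of order at most $k-|T|$, taken at a point of $\mathbb R^T$, can be computed inside one such $\mathbb R^S$. So it vanishes. Since $\Delta=D\circ\ell$ and $\ell(W_T)\subseteq\mathbb R^T$, both properties of admissibility follow.

b. By Lemma 2.2.1, $\Delta$ has the form (2) with $m=k+1$. Choose a linear left inverse $\lambda$ of $\ell$. For $t$ near $0$ in $\mathbb R^V$, put

$$\Psi_0(t)=\sum_v\psi_v(t_v)+\sum_{|S|=k+1,\ S\not\subseteq J}g_S(\lambda t)\prod_{v\in S}t_v,\qquad \Psi(t)=\tfrac12\big(\Psi_0(t)+\overline{\Psi_0(-t)}\big).$$

Then, near $0$:

- $\Psi(-t)=\overline{\Psi(t)}$;
- $\Psi\circ\ell=\psi$;
- $\Psi(t)=\sum_v\psi_v(t_v)$ on $\mathbb R^J$, and on every $\mathbb R^S$ with $|S|\le k$.

Multiply $\exp\Psi$ by a real, even, smooth cutoff function that equals 1 near $0$. The result is the Fourier transform of a real Schwartz function $\nu$ with integral 1. By Lemma 2.3.1, for large $\sigma$ the function $\nu*\kappa_\sigma$ is a probability density bounded by $2\kappa_\sigma$. Give the exogenous variables this joint density. Their $p$th moments are finite.

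Let $\hat f$ be the characteristic function of $f$. For large $\sigma$, the support of $\prod_v\hat f(\sigma t_v)$ lies in the region where the cutoff equals 1 and the three statements above hold. The joint characteristic function of the exogenous variables is therefore

$$\exp(\Psi(t))\prod_v\hat f(\sigma t_v) \tag{3}$$

on that support, and zero elsewhere.

On $\mathbb R^J$, and on each $\mathbb R^S$ with $|S|\le k$, this is a product of functions of the separate coordinates. So the variables are $(k,J)$-independent. Their means are zero because $\psi_v'(0)=0$ and $f$ is even.

The characteristic function of the vector they generate is (3) evaluated at $t=\ell(\xi)$. Since $\ell$ is injective, for large $\sigma$ the product in (3) vanishes unless $\xi$ lies in the neighborhood where $\Psi\circ\ell=\psi$. So for every $\xi$ the value is

$$\mathbb E[\exp(i\xi\cdot X)]\prod_v\hat f(\sigma\ell_v(\xi)).$$

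This is the characteristic function of $X+\sigma X'$. ∴

**Corollary 2.3.3:** Suppose a polynomial in the moments of order at most $p$ vanishes on every distribution generated by $(k,J)$-independent exogenous variables with finite $p$th moments. Then it vanishes at every $(k,J)$-admissible $X$.

**Proof.** We may take $p\ge2$. Evaluated at $X+\sigma X'$, the polynomial becomes a polynomial in $\sigma$. It vanishes for all large $\sigma$, and hence for $\sigma=0$. ∴

### 2.4. Pairwise Independence

For pairwise independence, the unknown functions $\psi_v$ can be eliminated.

**Theorem 2.4.1:** Let the coefficients be regular. Every distribution generated by pairwise independent exogenous variables satisfies (C1)–(C3). If $X$ has mean zero and moments of all orders and satisfies (C1)–(C3), then it is $(2,\emptyset)$-admissible. Consequently Theorem A holds.

**Proof.** Suppose the $e_v$ are pairwise independent. They are uncorrelated, which gives (C1). For exposed $v$ we have $s_v=e_v$, and $\mathbb E[e_w\mid e_v]=0$ for $w\ne v$. This gives (C2).

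Let $\phi_v$ be the characteristic function of $\eta_v$. By (1), $\varphi_{vw}=\phi_v\overline{\phi_w}$. Both products in the tetrad equation equal $\phi_v\phi_y\overline{\phi_w\phi_z}$, and the triple product equals $|\phi_v\phi_w\phi_y|^2$. This gives (C3).

For the converse, fix numbers $\omega_v$ as in (C1). I will choose the $\psi_v$ so that $\psi_v''(0)=-\omega_v$ for every $v$.

If $v$ is exposed, let $\psi_v$ be the logarithm of the characteristic function of $s_v$. By (C1), $s_v$ has variance $\omega_v$. If $v$ is neither exposed nor in a cluster with at least two members, put $\psi_v(t)=-\omega_vt^2/2$.

Now consider a cluster of $u$ with at least two members, and put $\tau_v=\omega_v/c_v(u)^2$. By (C1), $r_v-r_w$ has variance $\tau_v+\tau_w$. I will find smooth functions $\theta_v$ near $0$, with $\theta_v(-t)=\overline{\theta_v(t)}$ and $\theta_v(0)=\theta_v'(0)=0$, such that

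$$\log\varphi_{vw}(t)=\theta_v(t)+\theta_w(-t)\quad(v\ne w),\qquad\theta_v''(0)=-\tau_v. \tag{4}$$

There are two cases.

1. The cluster is $\{v,w\}$. Take $\theta_v(t)=-\tau_vt^2/2$, and define $\theta_w$ by the first equation of (4).

2. The cluster has at least three members. Write $\log\varphi_{vw}=\alpha_{vw}+i\beta_{vw}$ near $0$. The function $\alpha_{vw}$ is even in $t$ and symmetric in $v,w$. The function $\beta_{vw}$ is odd in $t$ and antisymmetric in $v,w$.

   Since the triple products are real, continuity gives $\beta_{vw}+\beta_{wy}+\beta_{yv}=0$. Fix a member $o$, and put $\beta_o=0$ and $\beta_v=\beta_{vo}$. Then $\beta_{vw}=\beta_v-\beta_w$.

   Put $\alpha_v=\frac12(\alpha_{vw}+\alpha_{vy}-\alpha_{wy})$, for any two other members $w,y$. The tetrad equations give $\alpha_{vy}-\alpha_{wy}=\alpha_{vz}-\alpha_{wz}$, so $\alpha_v$ does not depend on the choice. It follows that $\alpha_v+\alpha_w=\alpha_{vw}$ and $\alpha_v''(0)=-\tau_v$. Take $\theta_v=\alpha_v+i\beta_v$.

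In either case put $\psi_v(t)=\theta_v(-c_v(u)t)$. Distinct clusters are disjoint and contain no exposed vertex, so each $\psi_v$ has been defined once.

It remains to check $\Delta$ on the subspaces listed in Lemma 2.1.3.

*$T$ is empty.* Here $W_T=0$. The value and gradient of $\Delta$ vanish at $0$, and its Hessian there is $-\mathrm{Cov}(X)+\sum_v\omega_vd_vd_v^\top=0$. This also settles every other $T$ with $W_T=0$.

*$T=\{v\}$, with $v$ exposed.* Write $s_v=\xi_v\cdot X$. Then $\Delta(t\xi_v)=0$ by the choice of $\psi_v$. By (C2),

$$\nabla\psi(t\xi_v)=\frac{i\,\mathbb E[X\exp(its_v)]}{\mathbb E[\exp(its_v)]}=d_v\psi_v'(t).$$

This equals the gradient of $\sum_w\psi_w\circ\ell_w$ at $t\xi_v$, since $\psi_w'(0)=0$ for $w\ne v$. So $\nabla\Delta(t\xi_v)=0$.

*$T=\{v,w\}$.* If both vertices are exposed, $\Delta$ vanishes on $W_T$ because $s_v$ and $s_w$ are independent. If they lie in a common cluster, it vanishes by (1) and (4). Otherwise $W_T$ is one of the subspaces already treated.

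So $X$ is $(2,\emptyset)$-admissible. Theorem 2.3.2 and Corollary 2.3.3 give parts (b) and (c) of Theorem A. ∴

**Corollary 2.4.2:** Let $n\ge2$ and let the coefficients be regular. The following are equivalent.

a. Every moment constraint holds for every $X$ that has mean zero, has moments of all orders, and satisfies (C1).

b. No vertex is exposed, and no cluster has more than two members.

If (b) fails, a constraint on third moments witnesses the failure of (a).

**Proof.** Under (b), conditions (C2) and (C3) are empty, so (a) follows from Theorem A(c).

If $v$ is exposed, choose $\xi\ne0$ with $\xi\cdot d_v=0$. Then $\mathbb E[s_v^2\,(\xi\cdot X)]=0$ is a moment constraint.

If $v,w,y$ lie in one cluster, then by (1) and pairwise independence the third moments of $r_v-r_w$, $r_w-r_y$ and $r_y-r_v$ sum to zero. Three numbers with sum zero have cubes that sum to three times their product. So

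$$\mathbb E[(r_v-r_w)(r_w-r_y)(r_y-r_v)]=0$$

is a moment constraint.

In each case the expectation is that of a product of three non-zero linear forms, so the constraint is a non-trivial linear equation in third moments. Take a normal density satisfying (C1), and add a small multiple of a third partial derivative of a bump function. This changes one chosen third moment, and no other moment of order at most three. A suitable choice violates the constraint. ∴

### 2.5. Distributions Near a Normal Distribution

Rescaling the exogenous variables does not change which $W_T$ are zero. So assume that all $\omega_v=1$, and let $e$ have the standard normal distribution $\gamma$ on $\mathbb R^V$. Let $\pi$ be the orthogonal projection onto $U$. Since $X$ is an invertible linear function of $\pi e$, I identify $X$ with $\pi e$ and write $\gamma_U$ for its distribution. The component of $e$ in $\mathbb R^T$ is written $e_T$.

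**Lemma 2.5.1:** Suppose $W_T=0$ whenever $|T|\le k$. There is a constant $C$ with the following property. If $h\in L^\infty(\gamma_U)$ is orthogonal to every polynomial of degree at most $k$, then there is an $H\in L^\infty(\gamma)$ with

$$\|H\|_\infty\le C\|h\|_\infty,\qquad \mathbb E[H\mid X]=h,\qquad \mathbb E[H\mid e_T]=0\ \text{ for all }|T|\le k .$$

**Proof.** Let $\mathcal N$ be the closed subspace of $L^\infty(\gamma)$ defined by the last condition. Let $\mathcal R$ be its image under $H\mapsto\mathbb E[H\mid X]$.

A polynomial of degree at most $k$ in $X$ is a sum of functions of at most $k$ coordinates of $e$. So every member of $\mathcal R$ is orthogonal to these polynomials. By the open mapping theorem, it suffices to show that $\mathcal R$ contains every bounded function orthogonal to them. There are three steps.

*1. An approximate solution.* I use Hoeffding's decomposition [5], modified by a compactly supported weight. Choose a Lipschitz function $\chi$ of compact support on $\mathbb R$ with $\mathbb E\chi(e_v)=1$. Let $E_v$ integrate out the coordinate $e_v$, and put $R_v=\chi(e_v)E_v$.

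These operators are bounded on $L^\infty$, operators for different coordinates commute, and $E_v(1-R_v)=0$. Put

$$B=\sum_{|S|>k}\ \prod_{v\in S}(1-R_v)\prod_{v\notin S}R_v .$$

If $|T|\le k<|S|$, conditioning on $e_T$ integrates out some coordinate in $S$. Hence $B$ maps $L^\infty(\gamma)$ into $\mathcal N$.

The same sum taken over all $S$ is the identity. So $1-B$ is a linear combination of the operators $\prod_{v\notin T}R_v$ with $|T|\le k$. Put $\chi_T(e)=\prod_{v\notin T}\chi(e_v)$. It follows that, for bounded $h$,

$$\mathbb E\big[B(h(X))\mid X\big]=(1-K)h,$$

where $K$ is a fixed linear combination of the operators

$$K_Th=\mathbb E\big[\chi_T(e)\,\mathbb E[h(X)\mid e_T]\ \big|\ X\big],\qquad|T|\le k .$$

Thus $\mathcal R$ contains the range of $1-K$.

*2. Each $K_T$ is compact on $L^\infty(\gamma_U)$.* Since $U\cap\mathbb R^T=0$, there is a $c>0$ with

$$|x_{V\setminus T}|\ge c|x|\qquad\text{for all }x\in U. \tag{5}$$

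In particular, $\pi e_{V\setminus T}$ is a non-degenerate normal vector in $U$. Hence

$$g(s)=\mathbb E[h(X)\mid e_T=s]=\mathbb E\,h(\pi s+\pi e_{V\setminus T})$$

is bounded by $\|h\|_\infty$, and is Lipschitz with constant at most a fixed multiple of $\|h\|_\infty$.

Let $Z$ be standard normal on $U^\perp$. Then

$$K_Th(x)=\mathbb E\big[\chi_T(x+Z)\,g\big((x+Z)_T\big)\big].$$

For $\|h\|_\infty\le1$ these functions are uniformly bounded and uniformly Lipschitz. They are dominated by $\mathbb E|\chi_T(x+Z)|$, which tends to zero as $|x|\to\infty$, by (5) and the compact support of $\chi$. The Arzelà–Ascoli theorem gives compactness.

Moreover, $K_T$ is the adjoint of the bounded operator

$$f\mapsto\mathbb E\big[\,\mathbb E[\chi_T(e)f(X)\mid e_T]\ \big|\ X\big]$$

on $L^1(\gamma_U)$. By Schauder's theorem, $K$ is therefore the adjoint of a compact operator on $L^1(\gamma_U)$. By the Fredholm alternative, the range of $1-K$ is the annihilator of a finite-dimensional subspace of $L^1(\gamma_U)$. Since $\mathcal R$ contains this range, $\mathcal R$ is the annihilator of a subspace $\mathcal F$ of that finite-dimensional space.

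*3. Every $f\in\mathcal F$ is a polynomial of degree at most $k$.* Let $|S|=k+1$, and let $\zeta$ be smooth with compact support on $\mathbb R^V$. Divide $(\prod_{v\in S}\partial_v)\zeta$ by the standard normal density. The result belongs to $\mathcal N$. Therefore

$$\int f(\pi y)\,\Big(\prod_{v\in S}\partial_v\Big)\zeta(y)\,dy=0 .$$

Let $b_v$ be the projection onto $U$ of the $v$th coordinate vector. The last equation says that $(\prod_{v\in S}\partial_{b_v})f=0$ in the sense of distributions on $U$.

The linear forms $t\mapsto t\cdot b_v=t_v$ on $U$ satisfy the hypothesis of Corollary 2.2.2. So these products of derivatives span all constant-coefficient differential operators that are homogeneous of order $k+1$. Every derivative of $f$ of order $k+1$ thus vanishes, and $f$ is a polynomial of degree at most $k$.

Hence $\mathcal R$, the annihilator of $\mathcal F$, contains every bounded function orthogonal to those polynomials. ∴

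**Theorem 2.5.2:** Fix arbitrary coefficients, positive variances $\omega_v$, and $k\ge2$. Let $\Sigma=\sum_v\omega_vd_vd_v^\top$. The following are equivalent.

a. $W_T=0$ whenever $|T|\le k$.

b. There is a $\delta>0$ with the following property. Let each $\mu_v$ be $\delta$-close to $N(0,\omega_v)$, with mean zero and variance $\omega_v$. Let $Q$ be $\delta$-close to $N(0,\Sigma)$, with the same moments of order at most $k$ as the distribution generated by jointly independent variables with marginals $\mu_v$. Then $Q$ is generated by $k$-wise independent exogenous variables with marginals $\mu_v$.

**Proof.** Assume (a), and normalize as above. Let $\rho$ be the density of $\prod_v\mu_v$ with respect to $\gamma$, and let $q$ be the density of $Q$ with respect to $\gamma_U$. Put $h=q-\mathbb E[\rho\mid X]$.

The moment condition makes $h$ orthogonal to the polynomials of degree at most $k$. Also

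$$\|h\|_\infty\le\delta+(1+\delta)^{|V|}-1,\qquad\rho\ge(1-\delta)^{|V|}.$$

For small $\delta$, the function $H$ of Lemma 2.5.1 therefore satisfies $\rho+H>0$. The measure $(\rho+H)\gamma$ has the same marginals as $\prod_v\mu_v$ on every set of at most $k$ coordinates. In particular it is a probability measure. Under it, $X$ has density $\mathbb E[\rho+H\mid X]=q$. This proves (b).

Suppose (a) fails, and let $Y=\xi\cdot X$ with $0\ne\xi\in W_T$ and $|T|\le k$. Take every $\mu_v$ normal. Then $k$-wise independence forces $Y$ to be normal.

Choose a bounded non-zero function $h(Y)$ orthogonal to the polynomials in $Y$ of degree at most $k$. Under $\gamma_U$, conditioning a polynomial in $X$ on $Y$ gives a polynomial in $Y$ of no higher degree. So $h(Y)$ is orthogonal to all polynomials in $X$ of degree at most $k$. For small $\varepsilon\neq0$, the distribution $(1+\varepsilon h(Y))\gamma_U$ meets the conditions on $Q$ in (b), but it makes $Y$ non-normal. So (b) fails. ∴

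Theorem B is the case $k=2$, by Lemma 2.1.3. For general $k$ and almost all coefficients, Lemma 2.1.2 turns (a) into a condition on the graph: the latent families of any $j\le k$ vertices must together contain at least $j$ vertices. The $k$-factor model in which every indicator loads on every factor meets this condition.

### 2.6. Theories That Cannot Be Told Apart

**Corollary 2.6.1:** Consider two LCTs with the same measured variables and the same covariance matrix. Suppose the second has regular coefficients, no exposed vertex, and no cluster with more than one member. Then there is a $\delta'>0$ with the following property. If the exogenous variables of the first are jointly independent and $\delta'$-close to normal variables of the same variances, the distribution they generate is also generated in the second by pairwise independent exogenous variables. These may be taken all normal or all non-normal.

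**Proof.** If the first theory has $N$ exogenous variables, its distribution has a density ratio between $(1-\delta')^N$ and $(1+\delta')^N$ with respect to $N(0,\Sigma)$. Apply Theorem B to the second theory. ∴

For example, let $x\to y$ have coefficient $b\neq0$, and give $x$ and $y$ two common latent parents, which have no parents themselves. Every positive definite covariance matrix is obtained for every $b$. To see this, subtract a small positive diagonal matrix from the covariance of $(x,y-bx)$, and factor the remainder using an invertible loading matrix with no zero entry. These coefficients meet the conditions of the corollary.

So for any two non-zero values $b$ and $b'$, one distribution arises both from effect $b$ with jointly independent non-normal exogenous variables, and from effect $b'$ with pairwise independent ones. Under joint independence and non-normality, by contrast, generic distributions leave only finitely many possible effects [7].

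Call a graph a **pure measurement graph** if each measured vertex has no children and has exactly one parent, which is latent.

**Corollary 2.6.2:** Consider two LCTs on pure measurement graphs that have the same vertices, the same edges and coefficients into measured vertices, and the same covariance matrix for $X$. Their edges among latent vertices may differ. Every distribution generated in the first by jointly independent exogenous variables with moments of all orders satisfies every moment constraint of the second.

**Proof.** Only latent vertices can have latent families with two or more members. By acyclicity, two distinct latent vertices have different latent families. So the second theory is regular. It has no exposed vertex, and (C1) holds by assumption.

The readings of its cluster of $u$ are the variables $x_v/a_{vu}$ for the indicators $v$ of $u$, and possibly $0$. In the first theory these equal $x_u+e_v/a_{vu}$ and $x_u+(-x_u)$. The variables $e_v/a_{vu}$ and $-x_u$ are jointly independent there. So (C3) follows as in the proof of Theorem 2.4.1, and Theorem A(c) applies. ∴

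Methods that orient edges between latent variables from non-normal data, such as [16], therefore draw on more than pairwise independence. For data from a jointly independent pure measurement model with moments of all orders, no moment constraint valid under pairwise independence rejects a rival that has the same measurement part and fits the same covariance matrix.

## Bibliography

[1] Ben-Moshe, D., "Identification of Joint Distributions in Dependent Factor Models," *Econometric Theory*, **34**, 2018.

[2] Burity, R., Tohăneanu, Ş., and Xie, Y., "Ideals Generated by a-Fold Products of Linear Forms Have Linear Graded Free Resolution," preprint, 2020.

[3] Dai, H., Albrecht, I., Spirtes, P., and Zhang, K., "Distributional Equivalence in Linear Non-Gaussian Latent-Variable Cyclic Causal Models: Characterization and Learning," arXiv:2603.04780, 2026.

[4] Evans, R., "Margins of Discrete Bayesian Networks," *Annals of Statistics*, **46**, 2018.

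[5] Hoeffding, W., "A Class of Statistics with Asymptotically Normal Distribution," *Annals of Mathematical Statistics*, **19**, 1948.

[6] Horowitz, J., and Markatou, M., "Semiparametric Estimation of Regression Models for Panel Data," *Review of Economic Studies*, **63**, 1996.

[7] Hoyer, P., Shimizu, S., Kerminen, A., and Palviainen, M., "Estimation of Causal Effects Using Linear Non-Gaussian Causal Models with Hidden Variables," *International Journal of Approximate Reasoning*, **49**, 2008.

[8] Ingleton, A., and Piff, M., "Gammoids and Transversal Matroids," *Journal of Combinatorial Theory, Series B*, **15**, 1973.

[9] Mesters, G., Ribot, A., Seigal, A., and Zwiernik, P., "Causal Discovery under Mean Independence and Linearity," arXiv:2605.04381, 2026.

[10] Mesters, G., and Zwiernik, P., "Non-Independent Components Analysis," *Annals of Statistics*, **52**, 2024.

[11] Ribot, A., Seigal, A., and Zwiernik, P., "Beyond Independent Component Analysis: Identifiability and Algorithms," preprint, 2025.

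[12] Robeva, E., and Seby, J.-B., "Multi-Trek Separation in Linear Structural Equation Models," *SIAM Journal on Applied Algebra and Geometry*, **5**, 2021.

[13] Shimizu, S., Hoyer, P., Hyvärinen, A., and Kerminen, A., "A Linear Non-Gaussian Acyclic Model for Causal Discovery," *Journal of Machine Learning Research*, **7**, 2006.

[14] Spirtes, P., *Calculating Tetrad Constraints Implied by Directed Acyclic Graphs*, Report CMU-PHIL-16, Carnegie Mellon University, 1990.

[15] Sullivant, S., Talaska, K., and Draisma, J., "Trek Separation for Gaussian Graphical Models," *Annals of Statistics*, **38**, 2010.

[16] Xie, F., Cai, R., Huang, B., Glymour, C., Hao, Z., and Zhang, K., "Generalized Independent Noise Condition for Estimating Latent Variable Causal Graphs," *Advances in Neural Information Processing Systems*, **33**, 2020.
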